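\documentclass[12pt]{amsart}
\usepackage[textheight=23.5cm, left=2cm, right=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\nt}{\lfloor nt\rfloor}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Law}{Law}

\begin{document}

\title[The L\'evy--Khintchine formula and the CLT for random contractions]{The L\'evy--Khintchine formula and the Central Limit Theorem\\ for random contractions on a Hilbert space\\ in the Weak Operator Topology}
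\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study compositions of independent random contractions on a separable Hilbert space in the Weak Operator Topology.
We prove a L\'evy--Khintchine formula: every continuous convolution semigroup of random contractions has a unique triplet of (generally unbounded) characteristics and is the law of the solution of a linear It\^o equation.
This covers all L\'evy processes in the infinite-dimensional unitary group with the strong topology.
We give necessary and sufficient conditions for row-wise i.i.d.\ compositions to converge to such a semigroup, uniformly in the test functionals and locally uniformly in time.
For a symmetrically distributed random skew-adjoint operator $A$, possibly unbounded, the compositions $e^{A_1/\sqrt n}\ldots e^{A_{\nt}/\sqrt n}$ converge in this sense if and only if $\E\norm{Ax}^2<\infty$ for a dense set of vectors $x$.
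Here the weak topology cannot be replaced by the strong one, and symmetry cannot be replaced by zero mean.
\end{abstract}

\maketitle

\section{Introduction}

Compositions of independent random operators on a Hilbert space are a standard model of random quantum dynamics \cite{GOSS}.
For random exponents $e^{A_i/n}$ with bounded generators, the Strong Law of Large Numbers is known \cite{DS,Komagorov}.
Dzhenzher \cite{Dzhenzher} proved the corresponding Central Limit Theorem (CLT) in the Weak Operator Topology (WOT).
He asked for a version for processes, or for one in the form of Berger's theorem \cite{Berger}, where the factors are at distance of order $1/\sqrt n$ from the identity and the limit solves a stochastic equation.

For sums of random variables the CLT is part of a complete theory.
The L\'evy--Khintchine formula lists the possible limits, and Gnedenko's theorem says when a triangular array converges to a given one.
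The following parts of such a theory are known for compositions.
\begin{itemize}
\item On Lie groups, Hunt \cite{Hunt} classified the convolution semigroups, and Wehn \cite{Wehn} proved limit theorems. Baxendale \cite{Baxendale} classified Brownian motions in diffeomorphism groups.

\item In infinite dimensions, stochastic semigroups and diffusion limits were studied by Skorokhod \cite{Skorokhod} and Watkins \cite{Watkins} under regularity hypotheses. Discrete approximations of a given quantum stochastic equation are treated in \cite{BvH}. For a recent approach by Chernoff iterations, with a discussion of the difficulty of checking the range condition, see \cite{Utkin}.

\item For a given dissipative equation with unbounded coefficients, solutions were constructed by Mohari \cite{Mohari} and Holevo \cite{Holevo}.

\item Tsirelson \cite{Tsirelson} proved that every strongly continuous Brownian motion in the unitary group generates the same noise as a family of scalar Brownian motions. He singled out as the second part of the problem the interpretation of this correspondence as a stochastic differential equation.

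\item In the wider setting of quantum noise, such an equation was obtained for Gaussian unitary processes under uniform continuity \cite{SSS}, or under assumptions on the domain of the generator \cite{SahuSinha}.
\end{itemize}

In this paper we obtain the analogues of the theorems of L\'evy--Khintchine and Gnedenko for all contractions on a separable Hilbert space.
Jumps are allowed, and no assumption on domains is made.
In particular, every Brownian motion considered in \cite{Tsirelson} solves, in law, an explicit It\^o equation.
We deduce a CLT for the processes
\[
e^{A_1/\sqrt n}\ldots e^{A_{\nt}/\sqrt n}
\]
with symmetrically distributed skew-adjoint $A_i$.
Its only hypothesis is finite variance on a dense set, and this hypothesis is necessary.
All these compositions are isometries, but their limit need not be one. So the use of WOT is unavoidable.

The main step is to show that the range condition holds automatically, in every tensor power of the space (Lemma~\ref{l:core}).
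We damp the noise by a factor $\theta<1$, as in the construction of minimal semigroups by Kato \cite{Kato} and Davies \cite{Davies}.
We pass to $\theta=1$ as in Chernoff's perturbation theorem \cite{Chernoff}.
What makes this possible in all tensor powers is an estimate in the projective tensor norm (Lemma~\ref{l:apriori}).

The results are stated in \S\ref{s:main}.
The L\'evy--Khintchine formula is proved in \S\ref{s:lk}, and the limit theorems in \S\ref{s:lim}.

\section{Background and statements}\label{s:main}

Let $\Hcal$ be a separable Hilbert space over $\R$; a complex space is regarded as a real one.
Denote by $\Ccal$ the set of linear contractions on $\Hcal$ with WOT. It is a compact metrizable space.
A \textbf{\emph{random contraction}} is a Borel measurable map $\Omega\to\Ccal$. Expected values of operators are taken vector by vector.
For $T\in\Ccal$ and $x\in\Hcal$ denote $\phi_x(T):=\ip{x,(I-T)x}$. Expanding the squares gives
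\begin{equation}\label{eq:basic}
\norm{(T-I)x}^2\le2\phi_x(T)\quad\text{and}\quad\norm{(T^*-I)x}^2\le2\phi_x(T).
\end{equation}

For laws $\mu,\mu'$ on $\Ccal$, let $\mu*\mu'$ be the law of $TT'$ with independent $T\sim\mu$ and $T'\sim\mu'$.
A \textbf{\emph{continuous convolution semigroup}} is a family $(\mu_t)_{t\ge0}$ of laws on $\Ccal$ such that $\mu_s*\mu_t=\mu_{s+t}$, and $\mu_t\to\mu_0=\delta_I$ weakly as $t\to0$.

A \textbf{\emph{triplet}} $(G,L,\nu)$ consists of
\begin{itemize}
\item the generator $G$ of a strongly continuous contraction semigroup on $\Hcal$, with domain $D$,
\item linear maps $L_1,L_2,\ldots\colon D\to\Hcal$ with $\ip{x,L_jx}=0$ for all $x\in D$,
\item a Borel measure $\nu$ on $\Ccal\setminus\{I\}$,
\end{itemize}
such that
\begin{equation}\label{eq:triplet}
\Ecal(x):=\sum_j\norm{L_jx}^2+2\int\phi_x\,d\nu\ \le\ -2\ip{x,Gx}\qquad\text{for all }x\in D.
\end{equation}
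By \eqref{eq:basic}, the open sets $\{\phi_x>\varepsilon\}$ with $x\in D$ and $\varepsilon>0$ cover $\Ccal\setminus\{I\}$. Hence $\nu$ is finite on compact subsets of $\Ccal\setminus\{I\}$.
The \textbf{\emph{covariance}} of the triplet is
\[
\Sigma(x,x'):=\sum_jL_jx\otimes L_jx'+\int(T-I)x\otimes(T-I)x'\,\nu(dT)\in\Hcal^{\otimes2},\qquad x,x'\in D.
\]
We identify triplets with the same $G$, $\Sigma$ and $\nu$, just as a Gaussian law does not depend on the choice of a square root of its covariance.
A triplet is \textbf{\emph{lossless}} if
\[
\sum_j\norm{L_jx}^2+\int\norm{(T-I)x}^2\nu(dT)=-2\ip{x,Gx}\qquad\text{for all }x\in D.
\]

On a filtered probability space take independent Brownian motions $W^1,W^2,\ldots$ and an independent Poisson random measure $N$ with intensity $dt\,\nu(dT)$. Let $\widetilde N$ be the compensated measure.
Consider the equation
\begin{equation}\label{eq:sde}
U_tx=x+\int_0^tU_sGx\,ds+\sum_j\int_0^tU_sL_jx\,dW_s^j+\int_0^t\!\!\int U_{s-}(T-I)x\,\widetilde N(ds,dT),\quad x\in D.
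\end{equation}
By a solution we mean an adapted c\`adl\`ag process with values in $\Ccal$ that satisfies \eqref{eq:sde}.

\begin{theorem}[L\'evy--Khintchine formula]\label{t:lk}
\textup{(a)} For every triplet, equation \eqref{eq:sde} has a unique solution.
The laws $\mu_t$ of $U_t$ form a continuous convolution semigroup.
For $0=t_0<t_1<\ldots<t_k$, the tuple $(U_{t_1},\ldots,U_{t_k})$ is distributed as $(T_1,T_1T_2,\ldots,T_1\ldots T_k)$ with independent $T_l\sim\mu_{t_l-t_{l-1}}$.

\textup{(b)} Every continuous convolution semigroup on $\Ccal$ arises in this way from exactly one triplet.

\textup{(c)} All $\mu_t$ are concentrated on isometries if and only if the triplet is lossless and $Z=0$ is the only bounded self-adjoint operator such that for all $x\in D$
\begin{equation}\label{eq:Z}
2\ip{Gx,Zx}+\sum_j\ip{L_jx,ZL_jx}+\int\ip{(T-I)x,Z(T-I)x}\,\nu(dT)=\ip{x,Zx}.
\end{equation}
\end{theorem}

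The main assertion is (b).
Part (a) is close to the existence theorems of \cite{Mohari,Holevo}.
Part (c) has the form of the known conservativity criterion for minimal quantum dynamical semigroups \cite{CF}.
The measures $\mu_t$ live on the orthogonal group exactly when (c) applies both to them and to their images under $T\mapsto T^*$.

We turn to limit theorems.
For each $n$ let $X_n,X_{n,1},X_{n,2},\ldots$ be i.i.d.\ random contractions, and denote
\[
U_n(t):=X_{n,1}\ldots X_{n,\nt}.
\]
We say that $U_n$ converges to $(\mu_t)$ \textbf{\emph{uniformly in WOT}} if for all $r$, all $x_1,\ldots,x_r\in\Hcal$ and all continuous $f\colon\R^r\to\R$
\[
\E f\bigl(\ip{y_1,U_n(t)x_1},\ldots,\ip{y_r,U_n(t)x_r}\bigr)\xrightarrow[n\to\infty]{}\int f\bigl(\ip{y_1,Tx_1},\ldots,\ip{y_r,Tx_r}\bigr)\,\mu_t(dT)
\]
uniformly over $\norm{y_i}\le1$ and over $t$ in bounded intervals.
We say that it converges in the \textbf{\emph{Strong Operator Topology}} (SOT) if all tuples $(U_n(t)x_1,\ldots,U_n(t)x_r)$ converge in distribution in the norm of $\Hcal^r$.
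For operator functions of $t\ge0$, the sign $\rightrightarrows$ denotes strong convergence that is uniform on bounded intervals.

Given $G$, we regularize a vector $x\in D$ as
\[
x^{(n)}:=\bigl(I-n(\E X_n-I)\bigr)^{-1}(I-G)x.
\]
Given a triplet, consider the conditions
\begin{gather}
\label{eq:mean}\tag{Mean}
(\E X_n)^{\nt}\rightrightarrows e^{tG},\\
\label{eq:cov}\tag{Cov}
n\,\E\bigl[(X_n-I)x_1^{(n)}\otimes(X_n-I)x_2^{(n)}\bigr]\to\Sigma(x_1,x_2)\quad\text{for all }x_1,x_2\in D,\\
\label{eq:jump}\tag{Jump}
n\Law(X_n)\to\nu\quad\text{vaguely on }\Ccal\setminus\{I\}.
\end{gather}

\begin{theorem}[convergence criterion]\label{t:gn}
\textup{(a)} The compositions $U_n$ converge uniformly in WOT to some continuous convolution semigroup if and only if the following two conditions hold:
\begin{itemize}
\item $(\E X_n)^{\nt}$ and $(\E X_n^{\otimes2})^{\nt}$ converge in the sense $\rightrightarrows$ to strongly continuous semigroups;
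\item the measures $n\Law(X_n)$ converge vaguely on $\Ccal\setminus\{I\}$.
\end{itemize}

\textup{(b)} For such convergence to the semigroup of a given triplet, conditions \eqref{eq:mean}, \eqref{eq:cov}, \eqref{eq:jump} are sufficient if \eqref{eq:cov} is understood in the norm of $\Hcal^{\otimes2}$, and necessary if it is understood weakly.
For a lossless triplet either version is necessary and sufficient.

\textup{(c)} Such convergence implies that the processes $U_n$ converge in distribution to the solution of \eqref{eq:sde} in the Skorokhod space of $\Ccal$-valued paths.
If all $\mu_t$ are concentrated on isometries, it also implies convergence in SOT.
\end{theorem}

A \textbf{\emph{random skew-adjoint operator}} is a family $A=A(\omega)$ of skew-adjoint operators such that $e^{sA}$ is a random contraction for every $s\in\R$.
The operators may be unbounded, and their domains may depend on $\omega$.
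The basic example is $A=iH$ for a random Hamiltonian $H$.
We call $A$ \textbf{\emph{symmetrically distributed}} if $e^{sA}$ and $e^{-sA}$ have the same law for every $s$.
Put $\norm{Ax}:=\infty$ outside the domain of $A$, and denote
\[
\Vcal:=\{x\in\Hcal:\E\norm{Ax}^2<\infty\}.
\]

\begin{theorem}[CLT]\label{t:clt}
Let $A,A_1,A_2,\ldots$ be i.i.d.\ symmetrically distributed random skew-adjoint operators. Then
\[
U_n(t)=e^{A_1/\sqrt n}\ldots e^{A_{\nt}/\sqrt n}
\]
converges uniformly in WOT to a continuous convolution semigroup if and only if $\Vcal$ is dense in $\Hcal$.
In this case the limit has
\[
G=-\tfrac12K,\qquad\Sigma(x,x')=\E[Ax\otimes Ax'],\qquad\nu=0,
\]
where $K$ is the self-adjoint operator of the closed form $\E\norm{Ax}^2$ on $\Vcal$.
The convergence holds in SOT if and only if \eqref{eq:Z} has no nonzero bounded self-adjoint solution.
\end{theorem}

By Theorem~\ref{t:gn}(c), this is also a functional CLT, with a continuous limit process.
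Note that $\E A^2x$ is not assumed to make sense for any $x\ne0$.

\begin{proposition}\label{p:ex}
\textup{(a)} There is a symmetrically distributed $A$ with four values and dense $\Vcal$ for which the convergence in Theorem~\ref{t:clt} fails in SOT.

\textup{(b)} There is a random skew-adjoint $A$ with three values, dense $\Vcal$, and $\E Ax=0$ for all $x\in\Vcal$, such that $e^{A_1/\sqrt n}\ldots e^{A_n/\sqrt n}$ does not converge in distribution in WOT.
\end{proposition}

\section{Proof of the L\'evy--Khintchine formula}\label{s:lk}

We use two standard facts on contraction semigroups in Banach spaces \cite[Chapter~1]{EK}.

\emph{Generation.} If $\Gamma$ is densely defined and dissipative, and $I-\Gamma$ has dense range, then the closure of $\Gamma$ generates a strongly continuous contraction semigroup. A dense subspace of the domain of a generator that is invariant under the semigroup is a core.

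\emph{Approximation} \cite[Theorems~1.6.1 and~1.6.5]{EK}. Let $\Gamma$ generate a strongly continuous contraction semigroup, and fix a core for $\Gamma$.
Let $F_n$ be contractions and $\Gamma_n:=n(F_n-I)$.
Then $F_n^{\nt}\rightrightarrows e^{t\Gamma}$ if and only if for each $u$ in the core there are $u_n\to u$ with $\Gamma_nu_n\to\Gamma u$.
For generators $\Gamma_n$ of contraction semigroups, the same condition is equivalent to $e^{t\Gamma_n}\rightrightarrows e^{t\Gamma}$.

The \emph{moments} of a law $\mu$ on $\Ccal$ are the contractions $\mu^{(r)}:=\int T^{\otimes r}\mu(dT)$ on the Hilbert tensor powers $\Hcal^{\otimes r}$.
By the Stone--Weierstrass theorem they determine $\mu$, and laws converge weakly if and only if all their moments converge in WOT.
The same holds for joint laws and mixed moments.
We have $(\mu*\mu')^{(r)}=\mu^{(r)}\mu'^{(r)}$. More generally, for independent $T_1,\ldots,T_k$,
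\begin{equation}\label{eq:fdd}
\E\bigotimes_{l=1}^k(T_1\ldots T_l)^{\otimes r_l}=\prod_{l=1}^k\Bigl(I^{\otimes(r_1+\ldots+r_{l-1})}\otimes\E T_l^{\otimes(r_l+\ldots+r_k)}\Bigr).
\end{equation}

Denote by $\Xcal_r\subset\Hcal^{\otimes r}$ the space of sums $u=\sum_m\lambda_mz_{m,1}\otimes\ldots\otimes z_{m,r}$ with $\norm{z_{m,i}}\le1$ and $\sum\abs{\lambda_m}<\infty$.
It is a Banach space under the projective norm $\norm u_\pi:=\inf\sum\abs{\lambda_m}$, and $\norm u\le\norm u_\pi$.
For $r=2$ it is the trace class inside the Hilbert--Schmidt class, with $\tr(x\otimes x')=\ip{x,x'}$.

Fix a triplet. Denote $M_1:=G$, $M_2:=\Sigma$, and
\[
M_s(x_1,\ldots,x_s):=\int(T-I)x_1\otimes\ldots\otimes(T-I)x_s\,\nu(dT)\quad\text{for }s\ge3.
\]
On the algebraic tensor power $D_r$ of $D$ define
\begin{equation}\label{eq:Gr}
G_r(x_1\otimes\ldots\otimes x_r):=\sum_{\varnothing\ne S\subset\{1,\ldots,r\}}M_{\abs S}\bigl((x_i)_{i\in S}\bigr)\otimes\bigotimes_{i\notin S}x_i,
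\end{equation}
where each factor stays in its original place.
Write $G_r=G_r^0+B_r$, where $G_r^0$ collects the terms with $\abs S=1$.
By \eqref{eq:basic} and the Cauchy--Schwarz inequality, for $s\ge2$
\[
\norm{M_s(x_1,\ldots,x_s)}_\pi\le2^{s-2}\sqrt{\Ecal(x_1)\Ecal(x_2)}\,\norm{x_3}\ldots\norm{x_s}.
\]
Hence \eqref{eq:Gr} is continuous in $x_1,\ldots,x_r$ for the graph norm of $G$.
Also, for $r\ge2$ there is $c_r\ge1$ depending only on $r$, with $c_2=1$, such that
\begin{equation}\label{eq:B}
\norm{B_r(x_1\otimes\ldots\otimes x_r)}_\pi\le\frac{c_r}r\sum_{i=1}^r\Ecal(x_i)\quad\text{if all }\norm{x_i}\le1.
\end{equation}

\begin{lemma}\label{l:fin}
Let $E\subset D$ be a finite-dimensional subspace with orthogonal projection $\Pi$. Consider the L\'evy process of operators on $E$
\[
Y_t:=t\,\Pi G|_E+\sum_jW_t^j\,\Pi L_j|_E+\int_0^t\!\!\int\Pi(T-I)|_E\,\widetilde N(ds,dT).
\]
Let $V$ and $V'$ solve $dV_t=V_{t-}\,dY_t$ and $dV'_t=dY_t\,V'_{t-}$ with $V_0=V_0'=I_E$.
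Then $V_t$ and $V'_t$ are contractions, and
\[
\E V_t^{\otimes r}=\E(V'_t)^{\otimes r}=\exp\bigl(t\,\Pi^{\otimes r}G_r|_{E^{\otimes r}}\bigr).
\]
For $x\in E$ and $x_t:=V'_tx$, almost surely
\begin{equation}\label{eq:energy}
\norm{x_t}^2\le\norm x^2+\int_0^t\bigl(2\ip{x_s,Gx_s}+\Ecal(x_s)\bigr)\,ds.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:basic} and \eqref{eq:triplet}, $Y$ is a well-defined square integrable L\'evy process. So both linear equations have unique solutions.
Apply It\^o's formula to $\norm{x_t}^2$.
The Brownian integrals vanish, since $\ip{x,L_jx}=0$.
The integral against $\widetilde N$ splits into its Poisson part and its compensator, since $\phi_x$ is $\nu$-integrable. We get
\[
d\norm{x_t}^2=\Bigl(2\ip{x_t,Gx_t}+\sum_j\norm{\Pi L_jx_t}^2+2\int\phi_{x_t}\,d\nu\Bigr)dt+\int\bigl(\norm{\Pi Tx_{t-}}^2-\norm{x_{t-}}^2\bigr)N(dt,dT).
\]
The last integrand is nonpositive. This gives \eqref{eq:energy}, and then $\norm{V'_t}\le1$ by \eqref{eq:triplet}.
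The adjoint $V^*$ solves $dV_t^*=dY_t^*\,V^*_{t-}$, and the same computation with $(\Pi G|_E)^*$, $-\Pi L_j$ and $\Pi T^*$ gives $\norm{V_t}\le1$.

By It\^o's product rule, the derivative of $\E V_t^{\otimes r}$ is $\E V_t^{\otimes r}\,\Pi^{\otimes r}G_r$.
For $V'$ the two factors come in the opposite order. This proves the formula for the moments.
\end{proof}

For $\theta\in[0,1]$ denote $\Lambda_\theta:=I-G_r^0-\theta B_r\colon D_r\to\Xcal_r$.

\begin{lemma}\label{l:apriori}
For $r\ge2$, $\theta\in[0,1]$ and $u\in D_r$
\[
\norm u_\pi+\frac{1-\theta}{c_r}\norm{B_ru}_\pi\le\norm{\Lambda_\theta u}_\pi.
\]
\end{lemma}

\begin{proof}
Choose a finite-dimensional $E\subset D$ with $u\in E^{\otimes r}$.
The left-hand side is a norm on $E^{\otimes r}$; call it $p(u)$.
Apply Lemma~\ref{l:fin} to the triplet $(G,\sqrt\theta L,\theta\nu)$, whose operator \eqref{eq:Gr} is $G_r^0+\theta B_r$.
Define a continuous linear map $\Phi\colon\Hcal^{\otimes r}\to E^{\otimes r}$ by
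\[
\Phi w:=\int_0^\infty e^{-t}\,\E(V'_t\Pi)^{\otimes r}w\,dt.
\]
The formula for the moments gives $\Phi\Lambda_\theta u=u$.
So it suffices to show that $p(\Phi w)\le1$ for $w=z_1\otimes\ldots\otimes z_r$ with $\norm{z_i}\le1$.

Denote $x_{i,t}:=V'_t\Pi z_i$.
By \eqref{eq:triplet} we have $2\ip{x,Gx}+\theta\Ecal(x)\le-(1-\theta)\Ecal(x)$. So \eqref{eq:energy} gives
\[
\norm{x_{i,t}}^2+(1-\theta)\int_0^t\Ecal(x_{i,s})\,ds\le1.
\]
Integrating against $e^{-t}dt$, we get
\[
\int_0^\infty e^{-t}\bigl(\norm{x_{i,t}}^2+(1-\theta)\Ecal(x_{i,t})\bigr)\,dt\le1.
\]
Since $\prod_i\norm{x_{i,t}}\le\frac1r\sum_i\norm{x_{i,t}}^2$, inequality \eqref{eq:B} now yields
\[
p(\Phi w)\le\frac1r\sum_{i=1}^r\E\int_0^\infty e^{-t}\bigl(\norm{x_{i,t}}^2+(1-\theta)\Ecal(x_{i,t})\bigr)\,dt\le1.\qedhere
\]
\end{proof}

\begin{lemma}\label{l:core}
For every $r$ the closure of $G_r$ generates a strongly continuous contraction semigroup $S_r(t)$ on $\Hcal^{\otimes r}$.
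\end{lemma}

\begin{proof}
We may assume that $r\ge2$.
By Lemma~\ref{l:fin}, the compression of $G_r$ to any $E^{\otimes r}$ generates contractions. Hence $\ip{u,G_ru}\le0$ on $D_r$.
It remains to show that $\Lambda_1D_r$ is dense in $\Hcal^{\otimes r}$.

We first show that $\Lambda_\theta D_r$ is dense in $\Xcal_r$ for all $\theta<1$.
The operators $(e^{tG})^{\otimes r}$ form a strongly continuous contraction semigroup on $\Xcal_r$.
Its generator equals $G_r^0$ on the dense invariant subspace $D_r$. This gives the claim for $\theta=0$.
Suppose that the claim holds for $\theta$, and let $0\le\theta'-\theta\le(1-\theta)/(2c_r)$.
If $f\in\Xcal_r^*$ vanishes on $\Lambda_{\theta'}D_r$, then by Lemma~\ref{l:apriori}
\[
\abs{f(\Lambda_\theta u)}=(\theta'-\theta)\abs{f(B_ru)}\le\tfrac12\norm f\norm{\Lambda_\theta u}_\pi\qquad\text{for all }u\in D_r.
\]
Hence $f=0$, and the claim holds for $\theta'$. Every $\theta<1$ is reached in finitely many such steps.

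Now fix $v\in\Xcal_r$. For $\theta<1$ choose $u_\theta\in D_r$ such that
\begin{equation}\label{eq:utheta}
\norm{\Lambda_\theta u_\theta-v}_\pi\le1-\theta,\qquad\text{and denote}\quad w_\theta:=(1-\theta)B_ru_\theta.
\end{equation}
By Lemma~\ref{l:apriori}, both $u_\theta$ and $w_\theta$ are bounded in $\Xcal_r$, hence in $\Hcal^{\otimes r}$.
Define $B'_r\colon D_r\to\Hcal^{\otimes r}$ like $B_r$, with $-L_j$ and $T^*$ in place of $L_j$ and $T$.
The integrals converge by the second inequality in \eqref{eq:basic}.
For $y\in D_r$ we have
\[
\ip{y,w_\theta}=(1-\theta)\ip{B'_ry,u_\theta}\xrightarrow[\theta\to1]{}0.
\]
So $w_\theta\to0$ weakly in $\Hcal^{\otimes r}$, and $\Lambda_1u_\theta=\Lambda_\theta u_\theta-w_\theta\to v$ weakly.
Thus the closure of the subspace $\Lambda_1D_r$ contains $\Xcal_r$, which is dense in $\Hcal^{\otimes r}$.
\end{proof}

The next lemma produces triplets. For random contractions $X_n$ denote $m_n:=n\Law(X_n)$,
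\[
G_{r,n}:=n(\E X_n^{\otimes r}-I)\quad\text{and}\quad M_{s,n}(x_1,\ldots,x_s):=\int\bigotimes_{i=1}^s(T-I)x_i^{(n)}\,m_n(dT).
\]
For $u=x_1\otimes\ldots\otimes x_r$ put $u^{(n)}:=x_1^{(n)}\otimes\ldots\otimes x_r^{(n)}$, and extend this linearly to $D_r$.
Expanding $(I+(T-I))^{\otimes r}$, we see that $G_{r,n}u^{(n)}$ is given by \eqref{eq:Gr}, with $M_{s,n}$ in place of $M_s$ and with $x_i^{(n)}$ in the places $i\notin S$.

\begin{lemma}\label{l:extract}
Let $G$ generate a strongly continuous contraction semigroup, and let \eqref{eq:mean} hold.
Then every subsequence has a further subsequence along which, for some triplet $(G,L,\nu)$, the following statements hold.

\textup{(a)} Condition \eqref{eq:jump} holds, and $M_{s,n}(x_1,\ldots,x_s)\to M_s(x_1,\ldots,x_s)$ weakly for all $s$ and all $x_i\in D$.

\textup{(b)} If $(\E X_n^{\otimes r})^{\nt}\rightrightarrows S(t)$ for a strongly continuous semigroup $S$, then $S=S_r$.
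\end{lemma}

\begin{proof}
(a) By the approximation theorem, \eqref{eq:mean} gives $x^{(n)}\to x$ and $G_{1,n}x^{(n)}\to Gx$ for $x\in D$.
Hence $\phi_{x^{(n)}}\to\phi_x$ uniformly on $\Ccal$, and
\begin{equation}\label{eq:phi}
\int\phi_{x^{(n)}}\,dm_n=-\ip{x^{(n)},G_{1,n}x^{(n)}}\to-\ip{x,Gx}.
\end{equation}
So the measures $m_n$ are bounded on compact subsets of $\Ccal\setminus\{I\}$.
The left-hand side of \eqref{eq:phi} is at most $2\norm{(I-G)x}^2$.
So by \eqref{eq:basic} the maps $M_{s,n}$ are bounded for the graph norm, uniformly in $n$.
The space $D$ is separable in this norm.
Pass to a subsequence along which $m_n$ converges vaguely to a measure $\nu$, and all $M_{2,n}(x,x')$ converge weakly.

Take a decreasing sequence of continuous functions $\chi_k\colon\Ccal\to[0,1]$, each equal to $1$ near $I$, with supports shrinking to $\{I\}$.
If continuous functions $f_n$ converge uniformly to $f$, then
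\[
\int(1-\chi_k)f_n\,dm_n\to\int(1-\chi_k)f\,d\nu.
\]
Together with \eqref{eq:phi}, this shows that $\phi_x$ is $\nu$-integrable, and that
\begin{equation}\label{eq:rest}
\lim_k\lim_n\int\chi_k\phi_{x^{(n)}}\,dm_n=-\ip{x,Gx}-\int\phi_x\,d\nu.
\end{equation}
Denote $f_n^{y,x}(T):=\ip{y,(T-I)x^{(n)}}$.
These functions are bounded in $L^2(m_n)$, and
\[
\lim_k\lim_n\sup_{\operatorname{supp}\chi_k}\abs{f_n^{y,x}}=0.
\]
So for a product of three or more of them, the integral against $\chi_km_n$ vanishes in the iterated limit.
This proves the convergence of $M_{s,n}$ for $s\ge3$.

For $s=2$, the limits
\[
q(y\otimes x,y'\otimes x'):=\lim_k\lim_n\int\chi_kf_n^{y,x}f_n^{y',x'}\,dm_n
\]
exist and define a nonnegative symmetric bilinear form on the algebraic tensor product of $\Hcal$ and $D$.
By \eqref{eq:basic} and \eqref{eq:rest}, for any orthonormal basis $(e_i)$ of $\Hcal$
\begin{equation}\label{eq:q}
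\sum_iq(e_i\otimes x,e_i\otimes x)\le-2\ip{x,Gx}-2\int\phi_x\,d\nu.
\end{equation}
In particular, $q(y\otimes x,y\otimes x)\le2\norm y^2\norm x\norm{Gx}$.
So the Hilbert space defined by $q$ is separable.
The coordinates of $y\otimes x$ in an orthonormal basis of that space have the form $\ip{y,L_jx}$ with linear maps $L_j\colon D\to\Hcal$. Thus
\[
q(y\otimes x,y'\otimes x')=\sum_j\ip{y,L_jx}\ip{y',L_jx'}.
\]
It follows that $M_{2,n}\to\Sigma$ weakly, and \eqref{eq:q} is exactly \eqref{eq:triplet}.

It remains to check that $\ip{x,L_jx}=0$.
The norm of $f_n^{x,x}+\phi_{x^{(n)}}$ in $L^2(m_n)$ is $O(\norm{x-x^{(n)}})$. Hence
\[
\sum_j\ip{x,L_jx}^2=\lim_k\lim_n\int\chi_k\phi_{x^{(n)}}^2\,dm_n\le\abs{\ip{x,Gx}}\,\lim_k\sup_{\operatorname{supp}\chi_k}\phi_x=0.
\]

(b) Let $\Gamma$ be the generator of $S$, and let $u\in D_r$.
By (a), $u^{(n)}\to u$ in norm and $G_{r,n}u^{(n)}\to G_ru$ weakly.
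Denote $v:=(I-\Gamma)^{-1}(u-G_ru)$, so that $G_ru-\Gamma v=u-v$.
By the approximation theorem there are $v_n\to v$ with $G_{r,n}v_n\to\Gamma v$. Then
\[
0\ge\ip{u^{(n)}-v_n,G_{r,n}(u^{(n)}-v_n)}\to\ip{u-v,G_ru-\Gamma v}=\norm{u-v}^2.
\]
So $u=v$ and $\Gamma u=G_ru$.
Thus the generator $\Gamma$ extends the closure of $G_r$, which is a generator by Lemma~\ref{l:core}. Hence they coincide.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lk}]
(a) Take finite-dimensional subspaces $E_1\subset E_2\subset\ldots\subset D$ whose union $D^0$ is dense in $D$ for the graph norm.
Let $\Pi_m$ and $V^m$ be as in Lemma~\ref{l:fin} for $E=E_m$, all driven by the same noise. Denote $U^m_t:=V^m_t\Pi_m$.
This process satisfies \eqref{eq:sde} for $x\in E_m$.

The algebraic tensor power of $D^0$ is a core for the generator of $S_r$. So the approximation theorem gives
\begin{equation}\label{eq:gal}
\E(U_t^m)^{\otimes r}=\exp\bigl(t\,\Pi_m^{\otimes r}G_r\Pi_m^{\otimes r}\bigr)\Pi_m^{\otimes r}\rightrightarrows S_r(t).
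\end{equation}
Likewise, It\^o's product rule gives $\E[U^m_t\otimes U^l_t]=\exp(t\,\Pi G_2\Pi)\Pi$ with $\Pi:=\Pi_m\otimes\Pi_l$. This tends to $S_2(t)$ as $m,l\to\infty$. Expanding the square, we obtain
\[
\E\ip{y,(U^m_t-U^l_t)z}^2\xrightarrow[m,l\to\infty]{}0\qquad\text{for all }y,z\in\Hcal\text{ and }t\ge0.
\]
Now use \eqref{eq:sde}, Doob's inequality and dominated convergence. They show that
\[
\E\sup_{t\le t_*}\ip{y,(U_t^m-U_t^l)x}^2\to0\qquad\text{for }x\in D^0,\ y\in\Hcal,\ t_*>0.
\]
So $U^m$ converges in probability, locally uniformly in $t$, to an adapted c\`adl\`ag $\Ccal$-valued process $U$.
By dominated convergence, $U$ satisfies \eqref{eq:sde} for $x\in D^0$. By \eqref{eq:triplet} this extends to all $x\in D$.
By \eqref{eq:gal} we have $\mu_t^{(r)}=S_r(t)$, so $(\mu_t)$ is a continuous convolution semigroup.
The processes $V^m$ have independent stationary multiplicative increments. So the claim on joint laws follows from \eqref{eq:fdd} and \eqref{eq:gal}.

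For uniqueness, let $U$ and $U'$ be solutions, and denote $F(t):=\E[U_t\otimes U'_t]$.
By It\^o's product rule, $F(t)u=u+\int_0^tF(s)G_2u\,ds$ for $u\in D_2$. This identity extends to the domain of the closure of $G_2$.
For $u$ in that domain, the function $s\mapsto F(s)S_2(t-s)u$ has zero derivative. Hence $F=S_2$.
The same holds for the pairs $(U,U)$ and $(U',U')$. Therefore $\E\ip{y,(U_t-U'_t)x}^2=0$ for all $x,y$.

(b) Let $(\mu_t)$ be a continuous convolution semigroup.
Each $\mu_t^{(r)}$ is a contraction semigroup that is weakly continuous at $0$, hence strongly continuous.
For $X_n\sim\mu_{1/n}$ we have
\[
(\E X_n^{\otimes r})^{\nt}=\mu^{(r)}_{\nt/n}\rightrightarrows\mu_t^{(r)}.
\]
Lemma~\ref{l:extract} gives a triplet with $S_r(t)=\mu_t^{(r)}$ for all $r$. So $(\mu_t)$ arises from this triplet.

The semigroup determines $G$ and all $G_r$. By induction in \eqref{eq:Gr}, it determines all $M_s$, and in particular $\Sigma$.
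For $x\in D$, the maps $M_s$ with $s\ge3$ determine the integrals against the finite measure $\phi_x^3\nu$ of all polynomials in the functions $\ip{y,(T-I)z}$, where $y\in\Hcal$ and $z\in D$.
So they determine the measures $\phi_x^3\nu$, and hence $\nu$.

(c) The resolvent $R:=\int_0^\infty e^{-t}S_2(t)\,dt$ is a contraction on both $\Hcal^{\otimes2}$ and $\Xcal_2$. We have
\[
\tr R(x\otimes x)=\int_0^\infty e^{-t}\,\E\norm{U_tx}^2dt,
\]
and $\E\norm{U_tx}^2$ is nonincreasing in $t$.
So all $\mu_t$ are concentrated on isometries if and only if
\begin{equation}\label{eq:trace}
\tr Rv=\tr v\qquad\text{for all symmetric }v\in\Xcal_2.
\end{equation}
For the tensors $v=(I-G_2)(x\otimes x)$ with $x\in D$, equality \eqref{eq:trace} says exactly that the triplet is lossless.
If \eqref{eq:Z} has only the zero solution, then by the Hahn--Banach theorem these tensors span a dense subspace of the symmetric part of $\Xcal_2$.
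This proves sufficiency, and also that a triplet satisfying \eqref{eq:trace} is lossless.

Finally, assume \eqref{eq:trace}, and let $Z$ solve \eqref{eq:Z}.
Take $r=2$ and $v=x\otimes x$ in \eqref{eq:utheta}.
Then $u_\theta=R\Lambda_1u_\theta\to Rv$ weakly in $\Hcal^{\otimes2}$ as $\theta\to1$.
The trace norm is lower semicontinuous for this convergence, so
\[
\liminf\norm{u_\theta}_\pi\ge\tr Rv=\norm v_\pi.
\]
Lemma~\ref{l:apriori} with $c_2=1$ gives $\norm{w_\theta}_\pi\le\norm{\Lambda_\theta u_\theta}_\pi-\norm{u_\theta}_\pi$. So $\norm{w_\theta}_\pi\to0$, and $\Lambda_1u_\theta\to v$ in $\Xcal_2$.
By polarization of \eqref{eq:Z}, the functional defined by $Z$ on $\Xcal_2$ vanishes on $\Lambda_1D_2$.
Hence $\ip{x,Zx}=0$ for all $x$, and $Z=0$.
\end{proof}

\section{Proofs of the limit theorems}\label{s:lim}

\begin{lemma}\label{l:comp}
Let $m_n$ be finite measures, and let $s\ge2$. Let $\xi_{1,n},\ldots,\xi_{s,n}$ be measurable $\Hcal$-valued functions bounded by a common constant $b$.
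Suppose that for each $i$ the tensors $C_{i,n}:=\int\xi_{i,n}^{\otimes2}\,dm_n$ converge in $\Hcal^{\otimes2}$.
Then the sequence $\int\xi_{1,n}\otimes\ldots\otimes\xi_{s,n}\,dm_n$ is relatively compact in $\Hcal^{\otimes s}$.
\end{lemma}

\begin{proof}
Let $Q$ be an orthogonal projection. Write the squared norm as a double integral, and apply the Cauchy--Schwarz inequality to the first two factors. This gives
\[
\norm{\int Q\xi_{1,n}\otimes\xi_{2,n}\otimes\ldots\otimes\xi_{s,n}\,dm_n}^2\le b^{2(s-2)}\norm{Q^{\otimes2}C_{1,n}}\norm{C_{2,n}}.
\]
Taking $Q=I$ shows that the sequence is bounded.
Now take $Q=I-\Pi$, where finite rank projections $\Pi$ increase to $I$. The right-hand side then tends to $0$ uniformly in $n$.
The same holds with $Q$ in any other place. So the sequence is uniformly approximated by its images under $\Pi^{\otimes s}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:gn}]
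Denote $S_{r,n}(t):=\E U_n(t)^{\otimes r}=(\E X_n^{\otimes r})^{\nt}$.
We first show that uniform convergence in WOT to a continuous convolution semigroup $(\mu_t)$ is equivalent to
\begin{equation}\label{eq:mom}
S_{r,n}(t)\rightrightarrows\mu_t^{(r)}\qquad\text{for all }r.
\end{equation}
Indeed, \eqref{eq:mom} gives the required convergence for polynomials $f$, hence for all continuous $f$.
Conversely, assume uniform convergence in WOT. The case $r=1$ of \eqref{eq:mom} is immediate.
Let $t_n\to t$. The tensors $S_{2,n}(t_n)x^{\otimes2}$, viewed as operators, converge in the operator norm and have bounded trace norms. So they converge in $\Hcal^{\otimes2}$.
By Lemma~\ref{l:comp}, the weakly convergent sequence $S_{r,n}(t_n)(x_1\otimes\ldots\otimes x_r)$ converges in norm. This proves \eqref{eq:mom}.

(b) Assume the three conditions, with \eqref{eq:cov} in norm.
Every triplet produced by Lemma~\ref{l:extract} then equals the given one. So $M_{s,n}\to M_s$ weakly along the whole sequence.
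For $s=1$ the convergence is in norm by \eqref{eq:mean}, and for $s\ge2$ it is in norm by Lemma~\ref{l:comp}.
Hence $G_{r,n}u^{(n)}\to G_ru$ for all $u\in D_r$.
Now Lemma~\ref{l:core} and the approximation theorem give \eqref{eq:mom}.

Conversely, assume \eqref{eq:mom}. Its case $r=1$ is \eqref{eq:mean}.
By Lemma~\ref{l:extract}(b) and the uniqueness in Theorem~\ref{t:lk}(b), every triplet produced by Lemma~\ref{l:extract} equals the given one.
This proves \eqref{eq:jump} and the weak version of \eqref{eq:cov}.

Suppose that the triplet is lossless and the weak version of the conditions holds.
The positive operators $M_{2,n}(x,x)$ converge weakly to $\Sigma(x,x)$. By \eqref{eq:basic} and \eqref{eq:phi},
\[
\limsup_n\tr M_{2,n}(x,x)\le-2\ip{x,Gx}=\tr\Sigma(x,x).
\]
So they converge in the trace norm. Lemma~\ref{l:comp} then gives \eqref{eq:cov} in norm for all pairs $x_1,x_2$.

(a) Necessity follows from \eqref{eq:mom} and (b). For sufficiency, denote
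\[
\varepsilon_n(x,\delta):=\max_{k\le n\delta+1}\E\norm{(X_{n,1}\ldots X_{n,k}-I)x}^2\le2\max_{k\le n\delta+1}\ip{x,(I-(\E X_n)^k)x}.
\]
The convergence of the first moments implies
\begin{equation}\label{eq:equi}
\lim_{\delta\to0}\limsup_n\varepsilon_n(x,\delta)=0.
\end{equation}
Let $u=x_1\otimes\ldots\otimes x_r$ with unit vectors $x_i$. For $\abs{t-t'}\le\delta$ we have
\[
\norm{S_{r,n}(t)u-S_{r,n}(t')u}\le\sum_i\sqrt{\varepsilon_n(x_i,\delta)}.
\]
For each $t$ the sequence $S_{r,n}(t)u$ is relatively compact, by the convergence of the first two moments and Lemma~\ref{l:comp}.
By the Arzel\`a--Ascoli argument, every subsequence has a further subsequence along which all $S_{r,n}$ converge in the sense $\rightrightarrows$ to strongly continuous semigroups.
Since $\Ccal$ is compact, these limits are the moments of a continuous convolution semigroup.
Its $G$ and $\Sigma$ are determined by the limits of $S_{1,n}$ and $S_{2,n}$.
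By (b), applied along the subsequence, its $\nu$ is the vague limit of $n\Law(X_n)$.
So the limit does not depend on the subsequence, and \eqref{eq:mom} holds.

(c) The finite-dimensional distributions converge by \eqref{eq:fdd}, \eqref{eq:mom} and Theorem~\ref{t:lk}(a).
For a bounded stopping time $\tau$, the factors that come after $\tau$ are independent of the past. Hence
\[
\E\norm{(U_n(\tau+\delta)-U_n(\tau))x}^2\le\varepsilon_n(x,\delta).
\]
Since $\Ccal$ is compact, tightness follows from \eqref{eq:equi} and Aldous's criterion \cite{Aldous}.

If $U_t$ is almost surely an isometry, then for every finite rank projection $\Pi$
\[
\limsup_n\E\norm{(I-\Pi)U_n(t)x}^2\le\norm x^2-\E\norm{\Pi U_tx}^2=\E\norm{(I-\Pi)U_tx}^2.
\]
The right-hand side tends to $0$ as $\Pi$ increases to $I$. This gives convergence in SOT.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:clt}]
Denote $X_n:=e^{A/\sqrt n}$. Define maps into $L^2(\Omega;\Hcal)$ by
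\[
J_nx:=\sqrt n(X_n-I)x\quad(x\in\Hcal),\qquad Jx:=Ax\quad(x\in\Vcal).
\]
The operator $J$ is closed, since each $A(\omega)$ is closed.
For $x\in\Vcal$ we have $\norm{\sqrt n(X_n-I)x}\le\norm{Ax}$ almost surely. So $J_nx\to Jx$ by dominated convergence.
By symmetry $\E X_n$ is self-adjoint, and hence
\[
G_{1,n}=-\tfrac12J_n^*J_n.
\]

We claim that, along any subsequence,
\begin{equation}\label{eq:closed}
\text{if $z_n\to z$ and $J_nz_n\to\zeta$ weakly, then $z\in\Vcal$ and $Jz=\zeta$.}
\end{equation}
Indeed, take $\psi\in L^2(\Omega;\Hcal)$ and denote $\psi':=(I+A)^{-1}\psi$.
By dominated convergence, $\sqrt n(X_n^*-I)\psi'\to-A\psi'=\psi'-\psi$ in $L^2(\Omega;\Hcal)$.
Passing to the limit in $\E\ip{\psi',J_nz_n}$, we get $\E\ip{\psi',\zeta}=\E\ip{\psi'-\psi,z}$.
Since $\psi$ is arbitrary, $z=(I-A)^{-1}(z-\zeta)$ almost surely. This means that $Az=\zeta$, and \eqref{eq:closed} follows.

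Suppose that $U_n$ converges. Then \eqref{eq:mean} holds, and for $x\in D$ the norms $\norm{J_nx^{(n)}}$ are bounded by \eqref{eq:phi}.
By \eqref{eq:closed} we get $D\subset\Vcal$, so $\Vcal$ is dense.

Conversely, suppose that $\Vcal$ is dense. Denote $K:=J^*J$ and $G:=-K/2$.
The random variables $\ip{y,Ax}$ with $y\in\Hcal$ and $x\in D$ span a separable subspace of $L^2(\Omega)$.
Let $(\eta_j)$ be an orthonormal basis of its closure, and put $L_jx:=\E[\eta_jAx]$.
By Parseval's identity, $(G,L,0)$ is a lossless triplet with $\Sigma(x,x')=\E[Ax\otimes Ax']$.
We check the three conditions for it.

For $x\in D$ denote $h:=(I-G)x$. The definition of $x^{(n)}$ says that
\begin{equation}\label{eq:var}
\ip{x^{(n)},v}+\tfrac12\ip{J_nx^{(n)},J_nv}=\ip{h,v}\qquad\text{for all }v\in\Hcal.
\end{equation}
Taking $v=x^{(n)}$ shows that the pairs $(x^{(n)},J_nx^{(n)})$ are bounded.
By \eqref{eq:closed}, each of their weak limit points has the form $(z,Jz)$.
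Passing to the limit in \eqref{eq:var} for $v\in\Vcal$, we get $\ip{z,v}+\frac12\ip{Jz,Jv}=\ip{h,v}$. So $z=x$. Moreover,
\[
\norm{x^{(n)}}^2+\tfrac12\norm{J_nx^{(n)}}^2=\ip{h,x^{(n)}}\to\ip{h,x}=\norm x^2+\tfrac12\norm{Jx}^2.
\]
Hence $x^{(n)}\to x$ and $J_nx^{(n)}\to Jx$ in norm.
The first convergence gives $G_{1,n}x^{(n)}=x^{(n)}-h\to Gx$, and so \eqref{eq:mean}. The second gives \eqref{eq:cov} in norm.

For $x\in\Vcal$ we have $\phi_x(X_n)=\frac12\norm{(X_n-I)x}^2\le\norm{Ax}^2/(2n)$. Hence
\[
n\,\mathrm P\bigl(\phi_x(X_n)>\varepsilon\bigr)\le n\,\mathrm P\bigl(\norm{Ax}^2>2\varepsilon n\bigr)\to0.
\]
Every compact subset of $\Ccal\setminus\{I\}$ is covered by finitely many such sets $\{\phi_x>\varepsilon\}$. So \eqref{eq:jump} holds with $\nu=0$, and Theorem~\ref{t:gn}(b) applies.

Since $\norm{U_n(t)x}=\norm x$, convergence in SOT forces the limit to be concentrated on isometries.
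The last assertion now follows from Theorems~\ref{t:gn}(c) and~\ref{t:lk}(c).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:ex}]
(a) We use the explosion of a birth and death chain, as in the stochastic dyadic model \cite{BFM}.
On $\ell^2$ with basis $e_1,e_2,\ldots$, let $\rho_k$ send $e_k\mapsto e_{k+1}$ and $e_{k+1}\mapsto-e_k$, and let it kill the other basis vectors.
Let $A$ take the four values
\[
\pm\bigoplus_{k\text{ odd}}k^2\rho_k,\qquad\pm\bigoplus_{k\text{ even}}k^2\rho_k
\]
with equal probabilities. Then $\Vcal=\{x:\sum k^4x_k^2<\infty\}$.

Define $z_1:=1$ and $k^4(z_{k+1}-z_k):=2(z_1+\ldots+z_k)$.
This sequence increases and satisfies $z_{k+1}\le(1+2k^{-3})z_k$, so it is bounded.
The diagonal operator $Z$ with entries $z_k$ preserves $\Vcal$. For $x\in D$, the left-hand side of \eqref{eq:Z} equals
\[
\E\ip{Ax,(ZA-AZ)x}=\frac12\sum_kk^4(z_{k+1}-z_k)(x_k^2-x_{k+1}^2)=\sum_kz_kx_k^2.
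\]
The last step is summation by parts, which is valid since $\sum kx_k^2<\infty$.
So $Z\ne0$ solves \eqref{eq:Z}, and the claim follows from Theorem~\ref{t:clt}.

(b) Take the complex space $\ell^2$ with basis $e_0,e_1,\ldots$, and rapidly increasing integers $n_1<l_1<n_2<l_2<\ldots$ to be chosen.
Let $p_k$ be the projection onto $e_k$. Let $\sigma_k$ exchange $e_0$ and $e_k$ and kill the other basis vectors. Denote
\[
H:=2\pi\sum_{k\ge1}\sqrt{n_k}\,p_k,\qquad C:=3\pi\sum_{k\ge1}\frac{\sigma_k}{\sqrt{n_k}}.
\]
Let $A$ take the values $i(H-C)$, $iC$ and $-iH$ with equal probabilities.
The operator $C$ is bounded. So $\Vcal$ is the domain of $H$, and $\E Ax=0$ on it.

Denote $a_n:=\operatorname{Re}\ip{e_0,(\E e^{A/\sqrt n})^ne_0}$.
Let $H_k$ and $C_k$ be the sums of the first $k$ terms. Define $A^{[k]}$ and $a_n^{[k]}$ from them in the same way.
Since $H-H_k$ vanishes on the span of $e_0,\ldots,e_k$, Duhamel's formula gives
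\begin{equation}\label{eq:tail}
\bigl|a_n-a_n^{[k]}\bigr|\le\sqrt n\,\norm{C-C_k}.
\end{equation}
The operator $\Gamma_k:=\frac12\E(A^{[k]})^2$ is self-adjoint and nonpositive. If the $n_j$ are large enough, then
\[
-\ip{e_0,\Gamma_ke_0}=3\pi^2\sum_{j\le k}n_j^{-1}\le1/100.
\]
So for fixed $k$ we have $\lim_na_n^{[k]}=\ip{e_0,e^{\Gamma_k}e_0}\ge0.99$.

Now fix $n_1,\ldots,n_k$ and let $n=n_{k+1}\to\infty$. Write $p:=p_{k+1}$ and $\sigma:=\sigma_{k+1}$.
We have $e^{2\pi ip}=I$ and $\int_0^1e^{2\pi i(1-s)p}\sigma e^{2\pi isp}\,ds=0$. So Duhamel's formula gives
\begin{gather*}
e^{i(H_{k+1}-C_{k+1})/\sqrt n}=e^{i(H_k-C_k)/\sqrt n}+o(1/n),\\
e^{iC_{k+1}/\sqrt n}=e^{iC_k/\sqrt n}+3\pi i\sigma/n+o(1/n),\qquad e^{-iH_{k+1}/\sqrt n}=e^{-iH_k/\sqrt n}.
\end{gather*}
The average of these three operators is $I+(\Gamma_k+i\pi\sigma)/n+o(1/n)$.
Hence $a_n^{[k+1]}\to\operatorname{Re}\ip{e_0,x(1)}$, where $x(t):=e^{t(\Gamma_k+i\pi\sigma)}e_0$.
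Compare $x(t)$ with $y(t):=e^{i\pi t\sigma}e_0$. Since $\Gamma_ke_{k+1}=0$, we have
\[
\frac d{dt}\norm{x-y}^2=2\operatorname{Re}\ip{x-y,\Gamma_kx}\le-\tfrac12\ip{y,\Gamma_ky}\le\frac1{200}.
\]
As $y(1)=-e_0$, this gives $\operatorname{Re}\ip{e_0,x(1)}\le-0.9$.

So we may choose $n_1,l_1,n_2,l_2,\ldots$ one after another such that for all $k$
\[
a^{[k]}_{n_k}<-0.8,\qquad a^{[k]}_{l_k}>0.8,\qquad\sqrt{l_k}\,\norm{C-C_k}<0.1.
\]
By \eqref{eq:tail} the sequence $a_n$ diverges. Hence the compositions do not converge in distribution in WOT.
\end{proof}

\end{document}
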